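# Counting Correlated Objects: The Exact Size–Accuracy Tradeoff of MaxSketch

Claude

*Autonomous unpublished manuscript*

## Abstract

MaxSketch summarizes a stream of $n$ unit vectors by $m$ registers, each holding the largest inner product of the stream with a Gaussian vector. Tsikouras, Caramanis and Tzamos showed that the average register counts the latent objects when the correlations between their centers are at most a small multiple of $1/\log n$. We ask what an arbitrary function of all the registers can achieve when correlations are bounded only by a constant $\rho$. With $m=n^\gamma$ registers and vanishing noise, the best approximation ratio is $n^{\kappa+o(1)}$, where
$$\kappa=\Big(\sqrt\rho-\sqrt{(1-\rho)\gamma}\Big)_+^2 .$$
The largest register alone attains this ratio, and a $(1+\varepsilon)$-approximation takes $n^{\rho/(1-\rho)+o(1)}$ registers. Within-cluster noise is more costly: at any constant noise level, no polynomial number of registers gives a constant approximation, even for orthogonal centers. Both lower bounds follow from a construction that cancels the effect of a large set on the register distribution by slightly moving other points.

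## 1 Introduction

Sketches such as HyperLogLog [6] count distinct elements through the extreme values of random hash functions. MaxSketch [12] adapts this idea to noisy embeddings by replacing hash values with Gaussian projections. Its guarantee requires the centers of different objects to have inner products of order at most $\varepsilon/\log n$.

Embeddings of related objects are often more correlated than this. The face experiment in [12], for example, only discards identities whose similarity exceeds $0.85$. At such levels the average register is ambiguous. A set of $n$ centers with common correlation $\rho$ and a set of $n^{1-\rho}$ orthogonal centers both have expected register about $\sqrt{2(1-\rho)\log n}$.

The sketch contains more than its average, however. These two sets can be told apart by the variance of their registers, and a network trained on all the registers outperforms the average in the CIFAR-10 experiment of [12]. This suggests the following question:

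*If the readout may be any function of the registers, how many registers are needed to count objects whose correlation is constant?*

### 1.1 Reading the tail

For $k$ distinct centers, the probability that a register exceeds $t$ is asymptotic to $k$ times the Gaussian tail as $t\to\infty$. A large enough sketch can therefore read the count from its highest registers.

One might hope to do better. Polynomially many registers determine the bulk of the distribution to polynomial accuracy, and a readout could try to extrapolate from the bulk to the unobserved tail. We prove that no such method improves the exponent.

### 1.2 Theoretical guarantees

**Informal Theorem 4.3 (Correlation).** With $n^\gamma$ registers and $\gamma\le\rho/(1-\rho)$, the optimal ratio $n^{\kappa}$ satisfies $\sqrt\kappa+\sqrt{(1-\rho)\gamma}=\sqrt\rho$.

In particular, accurate counting needs more registers than stream elements once $\rho>1/2$.

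**Informal Theorem 4.6 (Noise).** Under constant within-cluster noise, every MaxSketch of polynomial size has a polynomial approximation ratio.

### 1.3 Contributions

- **The exact tradeoff exponent** for every constant correlation and every polynomial sketch size. The lower bound covers readouts that also see the projection vectors.
- **An explicit $(1+\varepsilon)$-estimator** for every $\rho<1$. Together with a lower bound, it shows that on noiseless streams a bounded number of registers suffices exactly when $\rho=O(1/\log n)$.
- **A hiding construction** that matches two register distributions to any polynomial accuracy on a prescribed range. It yields the lower bounds for both constant correlation and constant noise.

### 1.4 Related Work

**Counting by random optimization.** The closest work is [12]. It proves that $\Theta(\varepsilon^{-2}\log(1/\delta))$ registers are sufficient and necessary for nearly orthogonal centers. We know of no earlier lower bound for these readouts that grows with $n$. Barvinok [2] and Barvinok and Samorodnitsky [3] used expected maxima of random linear functions to bound the sizes of combinatorial families. Zhang [15] studies near-duplicate counting for general streaming algorithms and metrics.

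**Gaussian maxima.** A statistical literature asks what the exact law of a Gaussian maximum determines; see [8] and [9, Appendix C]. Our question concerns finitely many samples. Our upper bounds combine Slepian's inequality [11], order-statistic estimation as in [1], and the two-level optimization familiar from Derrida's generalized random energy model [4].

**Lower-bound techniques.** Indistinguishable instances of different sizes also underlie support-size lower bounds [13, 14], where they are obtained by matching moments. Here the distributions must be realized by Gaussian maxima, which depend nonlinearly on the points. We handle this by successive corrections on shrinking complex domains, a device borrowed from KAM and Nash–Moser theory [7].

## 2 Problem Setting

We use the model of [12], and also allow $\eta=0$.

**Definition 2.1 (Clusterable stream).** A stream of unit vectors in $\mathbb R^d$ is *$(\eta,\rho)$-clusterable with $k$ centers* if it splits into $k$ nonempty groups with unit centers such that:

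1. every point has inner product at least $1-\eta/2$ with its center;
2. distinct centers have inner product at most $\rho$ in absolute value.

For a finite set $X$, let $M(X)=\max_{x\in X}\langle w,x\rangle$ with $w\sim\mathcal N(0,I_d)$. The registers $M_1,\dots,M_m$ are copies of $M(X)$ obtained from independent projections $w_1,\dots,w_m$.

**Definition 2.2 (Optimal ratio).** A *readout* is a possibly randomized function $\hat k$ of the registers and the projections. Let $\Lambda^*(n,m,\eta,\rho)$ be the infimum of those $\Lambda$ for which, in every dimension, some readout satisfies
$$\Pr[k\le\hat k\le\Lambda k]\ge 2/3$$
on every $(\eta,\rho)$-clusterable stream of length at most $n$.

We write $\phi$, $\Phi$ and $\bar\Phi=1-\Phi$ for the standard normal density, distribution function and tail. The variable $Z$ is standard normal, and $Y_k$ is the maximum of $k$ further independent standard normals, with $Y_0=-\infty$. Throughout,
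$$L=\log n,\qquad \lambda=\sqrt{2L}.$$

Let $F_X$ be the distribution function of $M(X)$, and let $H_X=-\log F_X$. The set $X\oplus X'$ is the union of copies of $X$ and $X'$ in orthogonal subspaces, so $H_{X\oplus X'}=H_X+H_{X'}$.

## 3 Tail Readouts for MaxSketch

**Definition 3.1 (Tail readouts).** Let $M_{(p)}$ be the $p$-th largest register. Define
$$\hat k_{\max}=\frac1m\exp\!\Big(\tfrac12\big(M_{(1)}\big)_+^2\Big),\qquad \hat k_p=\frac{p}{m\,\bar\Phi(M_{(p)})}.$$

**Why the tail?** The union bound gives $\Pr[M(X)>t]\le k\bar\Phi(t)$ for $k$ centers. At moderate levels this is loose, because correlated centers exceed $t$ together. At high levels they do so one at a time, and the bound becomes tight. The readout $\hat k_p$ inverts it at the empirical tail probability $p/m$.

## 4 Theoretical Guarantees

The analysis has two parts: finding the level at which the union bound becomes tight, and showing that lower levels reveal nothing further. All proofs are in Appendix A.

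### 4.1 Tails of correlated maxima

**Lemma 4.1 (Tail comparison).** Let $X$ consist of $k$ unit vectors with pairwise inner products at most $a^2$, where $0\le a<1$, and let $b=\sqrt{1-a^2}$. Then
$$k\bar\Phi(t)\,\Pr[aZ+Y_{k-1}\le bt]\ \le\ \Pr[M(X)>t]\ \le\ k\bar\Phi(t).$$
If all the inner products equal $a^2$, then $\Pr[M(X)>t]/\bar\Phi(t)$ is nondecreasing in $t$.

### 4.2 Hiding a set from the registers

A *block* with axis $e_0$ and slope $\alpha$ is a set of vectors $\alpha e_0+\sqrt{1-\alpha^2}\,e_i$, where $e_0,e_1,\dots$ are orthonormal. A *cell* is a union of one or two blocks that share their axis and otherwise use orthogonal directions.

**Proposition 4.2 (Hiding).** Fix $a,\theta\in(0,1)$ and $\tau,\zeta>0$. Put $b=\sqrt{1-a^2}$ and assume $b^2\tau^2<\theta<\tau^2$. Let $A=A_n$ be a finite set of unit vectors such that $F_A$ extends to an entire function with
$$|1-F_A(t)|\le n^{\theta+o(1)}\phi(\Re t)\qquad\text{for }\sqrt\theta\,\lambda\le\Re t\le\tau\lambda,\quad|\Im t|\le1. \tag{1}$$
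Then, for large $n$, there are orthogonal unions of cells $P$ and $Q$ such that:

1. $|P|=|Q|\le n^{\theta+\zeta}$;
2. all slopes are $a+o(1)$, and every cell has at least $n^{b^2\theta}$ points;
3. $\mathrm{TV}\big(M(P),\,M(Q\oplus A)\big)\le n^{\theta+\zeta-\tau^2}$.

Condition (1) says that up to level $\tau\lambda$, the tail of $A$ is no heavier than that of about $n^\theta$ orthogonal points. The true size of $A$ may be far larger. The sets $P$ and $Q$ differ only by small changes of slope, chosen to reproduce the effect of $A$.

Two slopes per cell are essential to the construction. A single block has a distribution smoothed by a Gaussian of constant variance. When two blocks compete, the winner changes over a much shorter range, which gives finer control.

### 4.3 Main counting theorem

**Theorem 4.3 (Size–accuracy tradeoff).** Fix $\rho\in(0,1)$ and $\gamma\ge0$. If $m=n^{\gamma+o(1)}$ and $0\le\eta=o(1)$, then
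$$\Lambda^*(n,m,\eta,\rho)=n^{\kappa(\rho,\gamma)+o(1)},\qquad \kappa(\rho,\gamma)=\Big(\sqrt\rho-\sqrt{(1-\rho)\gamma}\Big)_+^2 .$$
A deterministic multiple of $\hat k_{\max}$ attains this ratio.

At the end of this curve, the ratio can be brought arbitrarily close to one.

**Theorem 4.4 (Accurate counting).** There are absolute constants $C,c>0$ with the following property. Let $\rho\in[0,1)$ and $\varepsilon,\delta\in(0,1/4]$, and put $p=\lceil C\varepsilon^{-2}\log(1/\delta)\rceil$. Suppose that
$$m\ge\frac{12p}{\sqrt{1-\rho}}\exp\!\left(\frac{\big(\sqrt{\rho\log(n/\varepsilon)}+\sqrt{\log(1/\varepsilon)}\big)^2}{1-\rho}\right),\qquad \eta\le\frac{c\,\varepsilon^2}{\log^2(nm/\delta)}.$$
Then on every $(\eta,\rho)$-clusterable stream of length at most $n$, we have $|\log(\hat k_p/k)|\le4\varepsilon$ with probability at least $1-\delta$.

For fixed $\rho$ and $\varepsilon$, the two theorems show that the least number of registers giving a $(1+\varepsilon)$-approximation is
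$$n^{\rho/(1-\rho)+o(1)}.$$
Theorem 4.4 also uses a bounded number of registers whenever $\rho=O(1/\log n)$. The next bound, which is uniform in $\rho$, gives the converse.

**Proposition 4.5 (The $1/\log n$ threshold).** For all large $n$ and all $\rho\in(0,1)$, if $\Lambda^*(n,m,0,\rho)\le2$ then $m\ge n^{\rho/32}/12$.

### 4.4 Constant within-cluster noise

**Theorem 4.6 (Noise lower bound).** Fix $\eta\in(0,1/18)$ and $\gamma\ge0$. If $m\le n^{\gamma+o(1)}$, then
$$\Lambda^*(n,m,\eta,0)\ge n^{\min\{\eta-\eta^2/4,\ 1/(1+\gamma)\}-o(1)}.$$

The restriction $\eta<1/18$ makes these streams well-shaped [12, 15], so their counts are unambiguous.

## 5 Limitations

The lower bounds concern MaxSketch with independent Gaussian projections. Other sketches need not obey them; ordinary hashing, for instance, handles noiseless streams at any correlation. The bounds are worst-case and asymptotic, with slowly decaying $o(1)$ terms, so they do not conflict with the experiments of [12]. For readouts that see the projections, Theorems 4.3 and 4.6 use a sufficiently large ambient dimension. We do not claim that the exponent in Theorem 4.6 is sharp.

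## 6 Conclusion

MaxSketch can count objects at any constant correlation, at a polynomial cost whose exponent we have determined. Up to a subpolynomial factor, the largest register is as useful for worst-case counting as the entire sketch. Constant within-cluster noise cannot be overcome at polynomial cost. The exact tradeoff when noise and correlation are both constant remains open.

## A Proofs

### A.1 Preliminaries

We use the following standard facts.

- For $x\ge0$, $\bar\Phi(x)\le\frac12e^{-x^2/2}$, and $x\bar\Phi(x)/\phi(x)$ is increasing.
- For real $x$, $x\bar\Phi(x)\le\phi(x)\le(1+x_+)\bar\Phi(x)$.
- Uniformly in $k\ge1$, $Y_k=\sqrt{2\log k}+O(1)$ with probability at least $0.99$, and the density of $Y_k$ is $O(\sqrt{\log 2k})$.

Integrating $\phi$ along horizontal lines gives
$$|\Phi(x+iy)|\le e^{y^2/2}\Phi(x),\qquad|\bar\Phi(x+iy)|\le e^{y^2/2}\bar\Phi(x).\tag{2}$$

Each observation is within distance $\sqrt\eta$ of its center. By a union bound, with probability at least $1-\delta/2$, replacing the stream by its centers changes every register by at most
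$$\sqrt{2\eta\log(2nm/\delta)}.\tag{3}$$

**Proof of Lemma 4.1.** The upper bound is the union bound. Slepian's inequality says that raising the correlations of standard Gaussians makes their maximum stochastically smaller. It therefore suffices to treat a block of slope $a$.

Given that one projection equals $t$, the axis coordinate has the law of $at+bZ$. Every other projection is then at most $t$ exactly when its own coordinate is at most $bt-aZ$. Hence the maximum has density
$$k\phi(t)\Pr[aZ+Y_{k-1}\le bt].$$
The last factor is nondecreasing in $t$, which gives both remaining claims. ∎

### A.2 Upper bounds

In this subsection $a=\sqrt\rho$ and $b=\sqrt{1-\rho}$.

**Proof of the upper bound in Theorem 4.3.** By (3), noise changes $M_{(1)}$ by $o(\lambda)$ and $\log\hat k_{\max}$ by $o(L)$, with probability at least $0.99$. So assume $\eta=0$.

Put $\ell=\log k$ and $\mu=\log m$. A union bound gives $M_{(1)}\le\sqrt{2(\ell+\mu)}+O(1)$ with probability at least $0.99$.

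By Slepian's inequality, the registers stochastically dominate independent copies of $aZ+bY_k$. Set
$$\mu'=\min\{\mu,a^2(\ell+\mu)\},\qquad m_1=\lfloor e^{\mu'}\rfloor,\qquad m_2=\lfloor e^{\mu-\mu'}\rfloor.$$
Form $m_2$ groups of $m_1$ copies. In each group select the copy with the largest $Z$. Among the selected copies, take the one with the largest $Y_k$. Its two components are distributed as $Y_{m_1}$ and $Y_{km_2}$. Thus, with probability at least $0.98$,
$$M_{(1)}\ge a\sqrt{2\mu'}+b\sqrt{2(\ell+\mu-\mu')}-O(1).$$

If $b^2\mu\ge a^2\ell$, the main term is $\sqrt{2(\ell+\mu)}$. Otherwise $\mu'=\mu$, and half the square of the main term is
$$(a\sqrt\mu+b\sqrt\ell)^2=\ell+\mu-(a\sqrt\ell-b\sqrt\mu)^2.$$
In both cases,
$$-(a\sqrt\ell-b\sqrt\mu)_+^2-o(L)\ \le\ \log(\hat k_{\max}/k)\ \le\ o(L).$$
Since $\ell\le L$, rescaling $\hat k_{\max}$ proves the claim. ∎

**Proof of Theorem 4.4.** First let $\eta=0$. Define $q,q_0$ by $\bar\Phi(q)=\varepsilon/(2k)$ and $\bar\Phi(q_0)=\varepsilon/2$, and put $t_*=(q+aq_0)/b$. Then $q\le t_*\le2q/b$. Lemma 4.1 gives
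$$(1-\varepsilon)k\bar\Phi(t)\le1-F_X(t)\le k\bar\Phi(t)\qquad(t\ge t_*).\tag{4}$$
Monotonicity of $x\bar\Phi(x)/\phi(x)$ gives
$$\frac1{k\bar\Phi(t_*)}\le\frac{2t_*}{\varepsilon q}\,e^{(t_*^2-q^2)/2}\le\frac4{\varepsilon b}\exp\!\Big(\frac{a^2q^2+2aqq_0+a^2q_0^2}{2b^2}\Big).$$
Substitute $q\le\sqrt{2\log(n/\varepsilon)}$ and $q_0\le\sqrt{2\log(1/\varepsilon)}$. The right side becomes $4/b$ times the exponential in the theorem, which is at most $m/(3p)$. Hence $1-F_X(t_*)>2p/m$.

The variable $V=1-F_X(M_{(p)})$ is the $p$-th smallest of $m$ independent uniform variables. By Chernoff's bound, $|mV/p-1|\le\varepsilon$ with probability at least $1-\delta/2$. On this event $M_{(p)}\ge t_*$, so (4) gives $|\log(\hat k_p/k)|\le3\varepsilon$. It also gives $M_{(p)}\le\sqrt{2\log(nm)}$.

Finally, $|(\log\bar\Phi)'(t)|\le1+t_+$. For small $c$, the perturbation (3) therefore changes $\log\hat k_p$ by at most $\varepsilon$. ∎

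### A.3 Technical lemmas for the hiding construction

Fix the parameters of Proposition 4.2. Decreasing $\zeta$ only strengthens the claim, so we may assume that
$$\tau_0=\sqrt{\theta+\zeta/4}\ <\ \tau_1=\sqrt{\tau^2-\zeta/4}.$$
Since $b\sqrt\theta<b\tau_0$ and $b\tau_1<\sqrt\theta$, we can choose positive constants $s_0,v_0,v_1$ with
$$b\sqrt\theta<v_0<b\tau_0-s_0,\qquad b\tau_1+s_0<v_1<\sqrt\theta.$$
Then define, in this order,
$$\sigma=\min\{b^2\theta,\ v_0^2-b^2\theta,\ s_0^2,\ \zeta/10\},\qquad J=\Big\lceil\frac{3(\theta+\tau^2+1)}\sigma\Big\rceil,\qquad\nu=\frac1{30J}.$$
The construction has $J$ stages, each reducing the error by a factor $n^{\sigma/3}$. Asymptotic notation may depend on these constants, and $n$ is taken sufficiently large.

The first lemma is a standard contour argument.

**Lemma A.1 (Approximation by exponentials).** Let $I$ be a real interval. Let $f$ be analytic, with $|f|\le1$, on the closed rectangle $\{\operatorname{dist}(\Re z,I)\le\ell,\ |\Im z|\le r\}$. Assume $\ell\ge rL^{3/5}$ and $|I|+\ell\le rL^2$. Then there is a complex measure $\mu$ on $[-2L/r,2L/r]$, of total variation $O(L^2)$, such that
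$$\Big|f(x)-\int e^{i\xi x}\,d\mu(\xi)\Big|\le\frac1n\qquad(x\in I).$$

*Proof.* Let $\psi$ be the indicator of the $\ell/2$-neighborhood of $I$, convolved with the $\mathcal N(0,r^2)$ density. It is entire and bounded by $\sqrt e$ on the rectangle. Both $|1-\psi|$ on $I$ and $|\psi|$ on the vertical sides are $O(e^{-L^{6/5}/8})$.

Apply Cauchy's formula to $f\psi$ and discard the vertical sides. On the side $\Im z=\pm r$, substitute
$$\frac1{z-x}=\mp i\int_0^\infty e^{\pm i\xi(z-x)}\,d\xi.$$
The integrand has modulus $e^{-\xi r}$. The resulting measure therefore has total variation $O((|I|+\ell)/r)$, and truncating at $\xi=2L/r$ costs $O(L^2n^{-2})$. ∎

**Lemma A.2 (Exponentials from powers of $\Phi$).** There is a set $\mathcal K$ of at most $n^{\sigma+o(1)}$ integers in $[n^{b^2\theta},n^\theta]$ with the following property. Uniformly for real $\omega=O(L^{3/2-2\nu})$, there are coefficients with $\sum_K|c_K|\le n^{o(1)}$ and
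$$\Big|e^{i\omega u}-\sum_{K\in\mathcal K}c_K\Phi(u)^K\Big|\le n^{-\sigma+o(1)}\qquad(v_0\lambda\le u\le v_1\lambda).$$

*Proof.* Put $\chi(u)=-\log\Phi(u)$ and $y(u)=-\log\chi(u)$. For $\Re u\asymp\lambda$ and $|\Im u|\le2$,
$$\bar\Phi(u)=\phi(u)\int_0^\infty e^{-uv-v^2/2}\,dv=\frac{\phi(u)}u(1+o(1)).$$
So $y$ continues analytically as $u^2/2+\log(\sqrt{2\pi}\,u)+o(1)$. Cauchy's estimate gives $y'(u)=u+o(1)$ on the rectangle $v_0\lambda/2\le\Re u\le2v_1\lambda$, $|\Im u|\le1$.

Since $\Re y'>0$ on this convex set, $y$ is injective there. By Rouché's theorem, the image of a unit disc about a real point $u$ contains the disc of radius $u/2$ about $y(u)$. The inverse $U$ is therefore analytic, with $|U'|=O(1/\lambda)$, on the rectangle of Lemma A.1 for
$$I=y([v_0\lambda,v_1\lambda]),\qquad \ell=L^{9/10},\qquad r=L^\nu.$$
As $U$ is real on the real axis, $|e^{i\omega U}|\le\exp(O(L^{1-\nu}))=n^{o(1)}$ on that rectangle.

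By Lemma A.1, $e^{i\omega u}$ is within $n^{-1+o(1)}$ of a superposition of the functions $e^{i\xi y(u)}$, with $|\xi|\le2L^{1-\nu}$ and total weight $n^{o(1)}$. It remains to approximate each of these.

Let $T$ be exponential with rate $\chi(u)$. Then
$$\Pr[T>K]=\Phi(u)^K,\qquad\mathbb E\,T^{i\xi}=\Gamma(1+i\xi)\,e^{i\xi y(u)}.$$
Let $\mathcal K=\{K_0<K_1<\cdots\}$ be a grid of $O(Ln^\sigma)$ integers from $\lceil n^{b^2\theta}\rceil$ to $\lfloor n^\theta\rfloor$, with consecutive ratios $1+O(n^{-\sigma})$. Since $n^{-v_1^2-o(1)}\le\chi(u)\le n^{-v_0^2}$, the variable $T$ falls outside the range of the grid with probability $O(n^{-\sigma})$. Rounding $T$ down to the grid gives
$$\mathbb E\,T^{i\xi}=\sum_lK_l^{i\xi}\big(\Phi(u)^{K_l}-\Phi(u)^{K_{l+1}}\big)+O(Ln^{-\sigma}).$$
After summation by parts, the absolute values of the coefficients sum to $O(1+|\xi|L)$. Finally, $|\Gamma(1+i\xi)|^{-1}\le e^{\pi|\xi|/2}=n^{o(1)}$. ∎

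Now consider a cell with $K+1$ points of slope $\alpha$ and $K'$ points of slope $\alpha'$. Assume $K,K'\le n$ and $\alpha,\alpha'=a+o(1)$. Let $F$ be its distribution function, and put $\beta=\sqrt{1-\alpha^2}$ and $\beta'=\sqrt{1-\alpha'^2}$. Define
$$u=\beta t-\alpha s,\qquad u'=\frac{(1-\alpha\alpha')t-\alpha'\beta s}{\beta'},\tag{5}$$
$$G_{K,K'}(t;\alpha)=\int s\,\phi(s)\,\Phi(u)^K\Phi(u')^{K'}\,ds.$$
The linear map $(t,s)\mapsto(u,u')$ has determinant $(\alpha-\alpha')/\beta'$.

**Lemma A.3 (Response to a change of slope).** The functions $F$ and $G=G_{K,K'}$ are entire in $t$, and:

1. $\partial_\alpha F=-(K+1)\phi(t)G/\beta$.
2. For real $t=O(\lambda)$, we have $|G|\le1$ and $|\partial_\alpha G|=O(L)$.
3. If $|\Im t|\le1$ and $|\alpha-\alpha'|\,|\Im t|=o(1/\lambda)$, then $|G|=O(1)$ and $|1-F|=O\big((K+1+K')\bar\Phi(\Re t)\big)$.

*Proof.* Conditioning on the axis coordinate $z$ gives
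$$F(t)=\int\phi(z)\Phi(u)^{K+1}\Phi(u')^{K'}dz,\qquad u=\frac{t-\alpha z}\beta,\quad u'=\frac{t-\alpha'z}{\beta'}.$$
At fixed $z$ we have $\partial_\alpha u=(\alpha t-z)/\beta^3$. Differentiate, and then substitute $z=\alpha t+\beta s$. This turns $u,u'$ into (5) and gives $\phi(z)\phi(u)=\phi(t)\phi(s)$, proving part 1 for real $t$.

In (5), the $\alpha$-derivatives of $u$ and $u'$ are $O(|t|+|s|)$. The derivatives of $\Phi^K$ and $\Phi^{K'}$ are $O(\lambda)$. This proves part 2.

For complex $t$, use the real variable $u$ as the variable of integration in both $F$ and $G$. Then
$$z=\frac{t-\beta u}\alpha,\qquad s=\frac{\beta t-u}\alpha,\qquad u'=\frac{(\alpha-\alpha')t+\alpha'\beta u}{\alpha\beta'}.$$
By (2) these integrals are entire in $t$, and part 1 extends by analytic continuation. Under the assumptions of part 3, $\Im z$ and $\Im s$ are $O(1)$, while $\Im u'=o(1/\lambda)$.

We claim that $|\Phi(u')|\le1+1/n$. Write $x=\Re u'$. For $x\le0$ and for $x\ge\lambda$, this follows from (2). For $0\le x\le\lambda$,
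$$|\Phi(u')-\Phi(x)|\le2|\Im u'|\,\phi(x)\le2|\Im u'|(1+\lambda)\bar\Phi(x)\le\bar\Phi(x),$$
which proves the claim. Every power of $\Phi(u')$ up to the $n$-th thus has modulus at most $e$, so $|G|=O(1)$.

Telescoping and (2) also give
$$\big|1-\Phi(u)^{K+1}\Phi(u')^{K'}\big|=O\big((K+1)\bar\Phi(u)+K'\bar\Phi(\Re u')\big).$$
Along a horizontal line, $\int\phi(z)\,dz=1$, and here $|\phi(z)|=O(\phi(\Re z))$. Each of $\bar\Phi(u)$ and $\bar\Phi(\Re u')$ integrates against $\phi(\Re z)$ to $\bar\Phi(\Re t)$, because each projection is standard normal. This bounds $|1-F|$. ∎

### A.4 Proof of Proposition 4.2

Let $I(x)=[\tau_0\lambda-xL^{1/4},\ \tau_1\lambda+xL^{1/4}]$. For $0\le j\le J$, define
$$r_j=L^{-1/2+3\nu(J-j)},\qquad D_j=\{t:\ \Re t\in I(2(J-j)+1),\ |\Im t|\le r_j\}.$$
Thus $L^{-1/2}\le r_j\le L^{-2/5}$.

On $D_0$, condition (1) gives $|1-F_A|=o(1)$. Hence $g_0=H_A/\phi$ is analytic there and bounded by some $E_0=n^{\theta+o(1)}$. We construct orthogonal unions of cells $P_j,Q_j$ so that the residuals
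$$g_{j+1}=g_j-\frac{H_{P_j}-H_{Q_j}}\phi$$
are analytic, real on the real axis, and satisfy
$$|g_j|\le E_j:=E_0\,n^{-j\sigma/3}\quad\text{on }D_j.\tag{6}$$

Assume (6) for some $j<J$. Set
$$\Delta=L^{-1/2+2\nu}/r_j\in[L^{-1/10},L^{-\nu}],\qquad\alpha'=a-\Delta,\qquad I'=I(2(J-j)).$$

**Step 1: Expanding the residual in cell responses.** Apply Lemma A.1 to $g_j/E_j$ with $\ell=L^{1/4}$ and $r=r_j$. On $I'$, this function is within $1/n$ of $\int e^{i\xi t}d\mu(\xi)$, where $|\xi|\le2L/r_j$. Since $\mathbb E[Z\sin Z]=e^{-1/2}$,
$$e^{i\xi t}=\sqrt e\int s\,\phi(s)\,\sin(s)\,e^{i\xi t}\,ds.\tag{7}$$

Use the coordinates (5) with $\alpha=a$. Both $t$ and $s$ are linear forms in $(u,u')$ with coefficients $O(1/\Delta)$. So $\sin(s)e^{i\xi t}$ is a combination of two products $e^{i\omega u}e^{i\omega'u'}$, with frequencies
$$O\big(L/(r_j\Delta)\big)=O(L^{3/2-2\nu}).$$
Replace each factor by its approximation from Lemma A.2.

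For $t\in I'$ and $|s|\le s_0\lambda$, we have $u'-u=o(\lambda)$, and both $u$ and $u'$ lie in $[v_0\lambda,v_1\lambda]$. The replacement error is then $n^{-\sigma+o(1)}$. For all other $s$ the approximants are bounded by $n^{o(1)}$, and
$$\int_{|s|>s_0\lambda}|s|\phi(s)\,ds\le n^{-\sigma}.$$
Integrate (7) against $\mu$ and take real parts. This gives at most $n^{2\sigma+o(1)}$ pairs $(K,K')$, with real coefficients, such that
$$\sum|c_{K,K'}|\le E_jn^{o(1)},\qquad\Big|g_j(t)-\sum c_{K,K'}G_{K,K'}(t;a)\Big|\le E_jn^{-\sigma+o(1)}\quad(t\in I').\tag{8}$$

**Step 2: Balancing the two blocks.** Whenever $K<n^{-\sigma}K'$, replace $K$ by $\tilde K=\lceil n^{-\sigma}K'\rceil$. For $|s|\le s_0\lambda$, we have $\chi(u)/\chi(u')=n^{o(1)}$, where again $\chi=-\log\Phi$. The product $\Phi(u)^K\Phi(u')^{K'}$ therefore changes by at most
$$\tilde K\chi(u)\,e^{-K'\chi(u')}\le\frac{\tilde K\chi(u)}{K'\chi(u')}\le n^{-\sigma+o(1)}.$$
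The other values of $s$ contribute at most $n^{-\sigma}$ to $G$. So (8) still holds, and now $K'\le n^\sigma K$ in every pair.

**Step 3: Realizing the coefficients.** For each pair, put
$$N=\Big\lceil\frac{n^{\theta+\sigma}}{K+1}\Big\rceil,\qquad h=\frac{b\,c_{K,K'}}{N(K+1)}.$$
Then $|h|\le n^{-\sigma+o(1)}$, which is $o(\Delta)$.

Add to $Q_j$ a total of $N$ orthogonal cells, each with $K+1$ points of slope $a$ and $K'$ points of slope $\alpha'$. Add the same cells to $P_j$, with the slope $a$ changed to $a+h$. By Step 2,
$$|P_j|=|Q_j|\le n^{\theta+4\sigma+o(1)}.$$

Suppose $\Re t\in I'$ and $|\Im t|\le2r_{j+1}$. Since $\Delta r_{j+1}=L^{-1/2-\nu}$, part 3 of Lemma A.3 applies for every $\alpha$ between $a$ and $a+h$. It gives $|G|=O(1)$ and
$$|1-F|\le n^{\theta-\tau_0^2+o(1)}\le n^{-\sigma}.$$
Thus $-\log F$ is analytic, and part 1 of the lemma gives
$$\frac{H_{P_j}(t)-H_{Q_j}(t)}{\phi(t)}=\sum c_{K,K'}\int_0^1\frac{b\,G_{K,K'}(t;\alpha)}{\beta F(t)}\bigg|_{\alpha=a+xh}dx.\tag{9}$$

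**Step 4: Bounding the new residual.** For real $t\in I'$, part 2 of Lemma A.3 shows that each integral in (9) is within $n^{-\sigma+o(1)}$ of $G_{K,K'}(t;a)$. Together with (8), this gives
$$|g_{j+1}|\le E_jn^{-\sigma+o(1)}\quad\text{on }I'.$$
For $\Re t\in I'$ and $|\Im t|\le2r_{j+1}$, equations (6) and (9) give $|g_{j+1}|\le E_jn^{o(1)}$.

We interpolate with the two-constants theorem [10]. It states that an analytic function bounded by $B$ on a domain, and by $B'\le B$ on a boundary set of harmonic measure $\omega$, has modulus at most $B'^{\,\omega}B^{1-\omega}$.

Given a nonreal $t\in D_{j+1}$, take the half-disc of radius $2r_{j+1}$ centered at $\Re t$ that contains $t$. Seen from $t$, its diameter has harmonic measure at least $1-\frac4\pi\arctan\frac12>0.4$. Hence
$$|g_{j+1}(t)|\le E_jn^{-0.4\sigma+o(1)}\le E_{j+1}.$$
This completes the induction.

**Step 5: Removing the lower range.** Let $K=\lceil n^{b^2\theta}\rceil$, and let $X_0$ be an orthogonal union of $\lceil n^{\theta+\zeta/2}/K\rceil$ blocks of slope $a$ and size $K$. Since $b\tau_0\lambda\ge\sqrt{2\log K}$, Lemma 4.1 shows that each block exceeds $\tau_0\lambda$ with probability at least $K\bar\Phi(\tau_0\lambda)/4$. Therefore
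$$F_{X_0}(\tau_0\lambda)\le\exp(-n^{\zeta/4-o(1)}).$$
Define
$$P=X_0\oplus P_0\oplus\dots\oplus P_{J-1},\qquad Q=X_0\oplus Q_0\oplus\dots\oplus Q_{J-1}.$$
Both sets have $O(n^{\theta+\zeta/2})$ points, since $4\sigma<\zeta/2$. Claims 1 and 2 follow.

**Step 6: Total variation.** Let $R=\phi g_J=H_{Q\oplus A}-H_P$. By (6), the choice of $J$ and Cauchy's estimate, $|R|$ and $|R'|$ are at most $n^{-\tau^2}$ on $I(0)$.

Since $F_{Q\oplus A}=F_Pe^{-R}$, the two densities differ by $O(\lambda n^{-\tau^2})$ in $L^1(I(0))$. The total variation distance is at most this quantity plus $\Pr[M(P)\notin I(0)]$. By Step 5 and a union bound, it is at most
$$O(\lambda n^{-\tau^2})+\exp(-n^{\zeta/4-o(1)})+|P|\,n^{-\tau_1^2}\ \le\ n^{\theta+\zeta-\tau^2}.\qquad∎$$

### A.5 Lower bounds

**Lemma A.4 (Reduction to testing).** Let $X,X'$ be $(\eta,\rho)$-clusterable streams of length at most $n$, with $k<k'$ centers. If $m\cdot\mathrm{TV}(M(X),M(X'))\le1/4$, then $\Lambda^*\ge k'/k$.

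*Proof.* Place both streams in $\mathbb R^{d_0}$ and apply a uniformly random isometric embedding $U:\mathbb R^{d_0}\to\mathbb R^d$. Write the $m\times d$ projection matrix as $W=(WW^\top)^{1/2}O$, where $O$ has orthonormal rows. The registers are functions of
$$WU=(WW^\top/d)^{1/2}\cdot\sqrt d\,OU.$$

Given $W$, the matrix $OU$ is distributed as an $m\times d_0$ corner of a Haar orthogonal matrix. As $d\to\infty$, such a corner multiplied by $\sqrt d$ converges in total variation to a standard Gaussian matrix [5]. Also $WW^\top/d\to I_m$ in probability. So $(W,WU)$ is within vanishing total variation of a pair consisting of $W$ and an independent Gaussian matrix.

For large $d$, the readout's inputs on $UX$ and $UX'$ are therefore at distance less than $1/3$. A readout with ratio below $k'/k$ would distinguish them with advantage at least $1/3$. ∎

**Proof of the lower bound in Theorem 4.3.** We may assume $\gamma<\rho/(1-\rho)$. Fix $\gamma'$ strictly between these two numbers, and put
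$$a_0=\sqrt\rho,\qquad b_0=\sqrt{1-\rho},\qquad\tau=b_0+a_0\sqrt{\gamma'},\qquad\theta=\tau^2-\gamma'=1-\kappa(\rho,\gamma').$$
The inequality $b_0\sqrt{\gamma'}<a_0$ is equivalent to $\sqrt{\gamma'}<a_0\tau$, and hence to $b_0^2\tau^2<\theta$. Choose $a<a_0$ close enough to $a_0$ that $b^2\tau^2<\theta$ still holds.

Let $A$ be a block of $k=\lfloor n/2\rfloor$ points with slope $a_0$. We verify (1). For $0\le x\le\lambda$, Jensen's inequality gives
$$\mathbb Ee^{xY_k}\le\big(ne^{\lambda^2/2}\big)^{x/\lambda}=e^{x\lambda}.$$
Take $q=\lambda\sqrt{\gamma'}/a_0$, so that $qb_0\le\lambda$. By Markov's inequality,
$$1-F_A(\tau\lambda)\le\exp\!\big(\tfrac12q^2a_0^2+qb_0\lambda-q\tau\lambda\big)=n^{-\gamma'}.$$
The monotonicity in Lemma 4.1 now gives (1) for real $t$. The identity $1-F_A(t)=\mathbb E\,\bar\Phi((t-b_0Y_k)/a_0)$ and (2) show that $F_A$ is entire, and extend the bound to $|\Im t|\le1$.

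Apply Proposition 4.2 with $\zeta<\min\{\gamma'-\gamma,\ 1-\theta\}$. Treat every point of $P$ and of $Q\oplus A$ as its own center. For large $n$, both streams have length at most $n$, and all their pairwise inner products lie in $[0,\rho]$. Their counts are at most $n^{\theta+\zeta}$ and at least $\lfloor n/2\rfloor$, respectively. Their register laws are at distance at most $n^{\zeta-\gamma'}=o(1/m)$.

Lemma A.4 gives $\Lambda^*\ge n^{\kappa(\rho,\gamma')-\zeta}/3$. Let $\zeta\downarrow0$ and $\gamma'\downarrow\gamma$. ∎

**Proof of Theorem 4.6.** Fix $b>0$ with $b^2<\min\{\eta-\eta^2/4,\ 1/(1+\gamma)\}$, so that $a=\sqrt{1-b^2}>1-\eta/2$. For small $\zeta$, put $\theta=1-2\zeta$ and $\tau^2=1+\gamma$. Then $b^2\tau^2<\theta<\tau^2$.

Let $A$ consist of $k=\lfloor n^\theta\rfloor$ orthonormal vectors, so $F_A=\Phi^k$. On the region in (1), inequality (2) gives $k|\bar\Phi(t)|\le1$. Hence $|1-F_A(t)|=O(k\bar\Phi(\Re t))$, and Proposition 4.2 applies.

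This time treat each cell as one cluster, centered at its axis, and each point of $A$ as a singleton cluster. Both streams are $(\eta,0)$-clusterable and have length at most $n$. The stream $P$ has at most $n^{\theta+\zeta-b^2\theta}$ clusters, while $Q\oplus A$ has at least $n^\theta$. Their register laws are at distance at most $n^{-\gamma-\zeta}=o(1/m)$.

Lemma A.4 gives $\Lambda^*\ge n^{b^2\theta-\zeta}$. Let $\zeta\downarrow0$, and then let $b^2$ increase to its upper limit. ∎

**Proof of Proposition 4.5.** Let $k=\lfloor n/3\rfloor$. Let $X$ consist of $k$ orthonormal vectors, and let $A$ be a block of $2k$ points with slope $\sqrt\rho$. Define $q$ by $\bar\Phi(q)=1/k$, and put $s=\rho q/8$.

The inequality $\bar\Phi(x+s)\le e^{-sx}\bar\Phi(x)$ gives
$$\Pr[Y_k<q-s]\le e^{-s(q-s)},\qquad\Pr[Y_{2k}>q+s]\le2e^{-sq}.$$
Also $\Pr[\sqrt\rho Z>2s]\le e^{-\rho q^2/32}$. Outside these three events,
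$$M(A)\le2s+\sqrt{1-\rho}\,(q+s)\le q-s\le M(X).$$

For large $n$ we have $q^2\ge\log n$. With the same projections, the sketches of $X$ and $X\oplus A$ are therefore identical except with probability at most $4mn^{-\rho/32}$. The two counts differ by a factor of three, so $\Lambda^*\le2$ forces this probability to be at least $1/3$. ∎
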